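\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{\Large Converse Bounds for Secure $K$-user Product Computation over a Quantum MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error, perfectly secure computation of a product over $\mathbb{F}_d$ by $K\geq2$ entangled users who apply local unitaries and send their entire subsystems to a server. The capacity upper bound $2/K$ of Lu, Yao and Jafar is lowered to $(2/K)/\log_d(2d-1)$ computations/qudit, for every $K$ and $d$. This settles the capacity of secure $2$-user AND as $1/\log_2 3$. The $\log K$ overhead of the known scheme is shown to be necessary in two restricted settings. For \emph{masked} schemes, which include all reductions to the known secure $K$-sum protocol, the optimal cost is found within half a qubit per user per instance, and exactly for AND when $K+1$ is prime. For a single instance over a fixed field, the optimal cost is $(\frac12+o(1))K\log_2K$ qubits. The unrestricted capacity remains open for $(K,d)\neq(2,2)$.
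\end{abstract}

\section{Introduction}
In the private simultaneous quantum messages setting \cite{KN}, users who share randomness and entanglement each send one message to a server. The server must learn a function of their data and nothing more. Following the $2$-user protocols of \cite{CP}, Lu, Yao and Jafar \cite{LYJ} studied the capacity $C_p$ of this setting for the product of $K$ elements of $\mathbb{F}_d$, with unitary encoders and arbitrary batch size. Their main result \cite[Theorem 2]{LYJ} is
\begin{align}
\frac{2/K}{\log_d(2K-1)+\log_d(d-1)}\leq C_p\leq\frac2K. \label{eq:old}
\end{align}
Their scheme actually achieves the lower bound with $2K-1$ replaced by $p$, the least prime greater than $K$. We use that stronger form as the baseline.

{\it Motivation:} Three questions arise from \eqref{eq:old}. Its upper bound is also the capacity of the secure \emph{sum}, so one may ask whether products are strictly more expensive (Q1). For $2$-user AND, the classical scheme of Feige, Kilian and Naor (FKN) \cite{FKN} is optimal even with batching \cite{DPP}, but the optimality of its quantum counterpart is left open (Q2). Finally, for fixed $d$ the two sides of \eqref{eq:old} differ by a factor of order $\log K$, and it is natural to ask when this overhead is necessary (Q3).

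The closest later results concern a single instance. Classical lower bounds for AND and for multiplication appear in \cite{SN}. For classical $K$-user AND, Holmgren and Wu \cite{HW} prove a superlinear bound, and Ball, Crawford-Kahrl, Podolskii and Prior \cite{BCPP} prove the tight bound of $(1-o(1))K\log_2K$ bits. With entanglement, Nishimura \cite{Nish} achieves $(1+o(1))K\log_2K$ qubits, and rules out one qubit per user for unitary encoders when $K\geq3$. General quantum lower bounds based on Ne\v{c}iporuk's measure and on rank are given in \cite{GMPY}. We know of no earlier improvement of the upper bound in \eqref{eq:old}.

{\it Contribution:} Theorem \ref{thm:main} proves $C_p\leq(2/K)/\log_d(2d-1)$ in the model of \cite{LYJ}, with no further assumption. This answers Q1 for all $K\geq 2$ and $d$. It also answers Q2, since the bound is attained at $K=d=2$.

We answer Q3 in two restricted settings. Theorem \ref{thm:masked} allows any batch size but assumes that the scheme is \emph{masked} (Section \ref{sec:form}). It replaces $2d-1$ with $K(d-1)+1$, which is tight for AND whenever $K+1$ is prime. Theorem \ref{thm:single} drops the masking assumption and determines the single-instance cost for fixed $d$ as $(\frac12+o(1))K\log_2K$ qubits. Its scheme asymptotically halves the cost of \cite{Nish}, and its converse extends the method of \cite{BCPP} to entangled users with unitary encoders. Table \ref{tab:cost} gives sample values of the batched bounds.

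\begin{table}[h]
\caption{Cost in qubits per user per instance (LB: lower bound)}
\label{tab:cost}
\centering
\begin{tabular}{c|c|c|c|c}
\toprule
$(K,d)$ & LB \cite{LYJ} & LB, Thm.~\ref{thm:main} & LB if masked, Thm.~\ref{thm:masked} & Achieved \cite{LYJ}\\ \midrule
$(2,2)$ & $0.500$ & $0.792$ & $0.792$ & $0.792$\\
$(2,3)$ & $0.792$ & $1.161$ & $1.161$ & $1.292$\\
$(4,2)$ & $0.500$ & $0.792$ & $1.161$ & $1.161$\\
$(4,4)$ & $1.000$ & $1.404$ & $1.850$ & $1.953$\\
$(10,2)$ & $0.500$ & $0.792$ & $1.730$ & $1.730$\\ \bottomrule
\end{tabular}
\end{table}

{\it Notation:} $[K]=\{1,\dots,K\}$, $\log=\log_2$, and $p$ is the least prime greater than $K$. The all-zero and all-one vectors are $\zero$ and $\one$. $H$ and $I$ denote von Neumann entropy and mutual information. The partial trace over User $k$'s subsystem is $\tr_k$.

\section{Problem Statement}\label{sec:form}
We use the QSK-Prod model of \cite{LYJ}, with $K\geq2$ and $d$ a prime power. The case $d=2$ is QSK-AND. For batch size $L$, User $k$ holds $w_k\in\mathbb{F}_d^L$. The server wants the componentwise product $F(w)=w_1w_2\cdots w_K$, where $w=(w_1,\dots,w_K)$.

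The users share randomness $Z$, independent of the data, and a possibly mixed state $\rho_{\rm init}$ on $\Q=\Q_1\otimes\cdots\otimes\Q_K$. Let $\delta_k=\dim\Q_k$ and $\delta=\prod_k\delta_k$. User $k$ applies a unitary $U_k(w_k,Z)$ and sends $\Q_k$, so the server receives
\begin{align*}
\rho(w,Z)=U\rho_{\rm init}U^\dagger,\qquad U=\textstyle\bigotimes_kU_k(w_k,Z).
\end{align*}
Correctness requires a POVM $\{E_f\}$ with $\tr(E_{F(w)}\rho(w,Z))=1$ almost surely, for every $w$. Security requires that the distribution of $\rho(w,Z)$ depend on $w$ only through $F(w)$. The rate is $L/\log_d\delta$, and $C_p$ is the supremum of the rates of correct and secure schemes.

Our converses use two consequences of these requirements.
\begin{itemize}
\item[(C)] There are mutually orthogonal subspaces $\mathcal{H}_f$ such that $\rho(w,Z)$ is supported on $\mathcal{H}_{F(w)}$. Indeed, take $\mathcal{H}_f=\ker(I-E_f)$.
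\item[(S)] There are states $\sigma_f$ such that $\mathbb{E}[\rho(w,Z)]=\sigma_{F(w)}$ for every $w$.
\end{itemize}
They therefore also hold if security is defined by (S), as in \cite{KN,Nish}. When only (C) and (S) are used, we may assume that $Z$ takes finitely many values. This follows from Carath\'eodory's theorem, applied to the mean of the finite-dimensional random vector $(\rho(w,Z))_w$.

The next definition is needed only for Theorem \ref{thm:masked}. A scheme with finite $Z$ is \emph{masked} if some function $\Theta$ of $Z$ satisfies both of the following.
\begin{itemize}
\item[(M1)] For all $k$ and $a\in\mathbb{F}_d^L$, the unitary $U_k(a,Z)U_k(\one,Z)^\dagger$ is determined by $(a,\Theta)$ up to a phase.
\item[(M2)] For all $k$ and $\theta$, the state $\tr_k\mathbb{E}[\rho(w,Z)\mid\Theta=\theta]$ does not depend on $w$.
\end{itemize}
Informally, $\Theta$ decides how the data acts, and the rest of $Z$ is a mask. A server that misses one message learns nothing even if it is told $\Theta$. Let $C_p^{\rm m}$ be the supremum of the rates of correct, secure, masked schemes.

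\section{Results}
\subsection{Pre-requisites}
We use three known results.
\begin{itemize}
\item[(P1)] \emph{The $2$-sum protocol} (\cite{SH}; see \cite[Section III-A]{LYJ}). Two users can convey two modulo-$n$ sums of their inputs by sending one $n$-dimensional system each. The received state is a function of the two sums.
\item[(P2)] \emph{The QSK-Sum protocol} \cite[proof of Theorem 1]{LYJ}. $K$ users can convey two modulo-$n$ sums of their inputs with total dimension $n^K$. Each user applies generalized Pauli operators whose exponents are linear in its inputs and in shared masks. The distribution of the received state depends only on the two sums.
\item[(P3)] Strong subadditivity and $|H(A|B)|\leq\log\dim A$ give $0\leq I(X;A|B)\leq2\log\dim A$ for all systems $X,A,B$ \cite{Wilde}.
\end{itemize}

We also need a large family of distinguishable received states. For $m\leq K$, let $\mathcal{S}_m\subseteq\mathbb{F}_d^m$ consist of the zero vector and all vectors
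\begin{align*}
(\underbrace{0,\dots,0}_{i-1},\,a,\,\underbrace{1,\dots,1}_{m-i}),\qquad i\in[m],\ a\neq0 .
\end{align*}
Thus $|\mathcal{S}_m|=m(d-1)+1$. Call $w$ an \emph{$m$-staircase} if $(w_1(\ell),\dots,w_m(\ell))\in\mathcal{S}_m$ for every $\ell\in[L]$, and $w_k=\one$ for $k>m$. The following lemma is a batched analogue of the familiar fact that a zero-sum-free sequence has distinct prefix sums.

\begin{lemma}\label{lem:stair}
Let $\tau(w)=V(w)\tau V(w)^\dagger$, where $\tau$ is a state and $V(w)=\bigotimes_kV_k(w_k)$ is a product of unitaries. Suppose that $\tau(w)$ is supported on $\mathcal{H}_{F(w)}$ for every $w$. Then the states $\tau(w)$ of the $(m(d-1)+1)^L$ $m$-staircases have mutually orthogonal supports.
\end{lemma}
\begin{proof}
Let $w\neq w'$ be $m$-staircases. Let $i$ be the first user with $w_i\neq w_i'$, and choose $\ell$ with $w_i(\ell)\neq w_i'(\ell)$. Form $v,v'$ from $w,w'$ by replacing the data of Users $1,\dots,i-1$ with $\one$. These users hold the same data in $w$ and $w'$, so a single unitary maps $\tau(w)$ to $\tau(v)$ and $\tau(w')$ to $\tau(v')$. It therefore suffices to show that $F(v)\neq F(v')$.

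If $w_i(\ell)\neq0$, then $w_k(\ell)=1$ for all $k>i$, so $F(v)(\ell)=w_i(\ell)$. If $w_i(\ell)=0$, this equality holds as well. Likewise $F(v')(\ell)=w'_i(\ell)$, and the two values differ.
\end{proof}

\subsection{QS2-AND}
Fix a value of $Z$ and apply Lemma \ref{lem:stair} with $K=m=d=2$. It gives $3^L$ orthogonal states, so $\delta\geq3^L$. The rate $1/\log3$ achieved in \cite{LYJ} is therefore the capacity.

For general $K$, this count gives only $\delta\geq(K(d-1)+1)^L$, which for large $K$ is weaker than \eqref{eq:old}. The next proof uses security to obtain a bound for \emph{each} user.

\subsection{QSK-Prod}
\begin{theorem}\label{thm:main}
For $K\geq2$, every QSK-Prod scheme satisfies $\delta_k^2\geq(2d-1)^L$ for all $k\in[K]$. The capacity satisfies
\begin{align}
\frac{2/K}{\log_d\big(p(d-1)\big)}\leq C_p\leq\frac{2/K}{\log_d(2d-1)}.\label{eq:main}
\end{align}
In particular, $C_p<2/K$ for every $d$, and $C_p=1/\log3$ when $K=d=2$. For fixed $K$, the difference $2/K-C_p$ is of exact order $1/\log d$ as $d\to\infty$.
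\end{theorem}
{\it Proof:} The last two sentences follow from \eqref{eq:main}, since $\frac32d\leq2d-1\leq p(d-1)<pd$.

\subsubsection{Achievability}
This part is due to \cite{LYJ}, building on \cite{FKN}. We recall it for later use. Let $G=\mathbb{Z}_p\times\mathbb{Z}_{d-1}$, and fix an isomorphism $\phi:\mathbb{F}_d^\times\to\mathbb{Z}_{d-1}$. For each instance, draw $\lambda\in\mathbb{Z}_p\setminus\{0\}$ and $t_1,\dots,t_K\in\mathbb{Z}_{d-1}$ uniformly and independently. User $k$ maps its symbol $a$ to
\begin{align}
g_k(a)=\begin{cases}(0,\phi(a)),&a\neq0,\\(\lambda,t_k),&a=0.\end{cases}\label{eq:g}
\end{align}
If the product is $f\neq0$, these elements sum to $(0,\phi(f))$. Otherwise the number of zeros lies between $1$ and $K<p$, so the sum is uniform on $(\mathbb{Z}_p\setminus\{0\})\times\mathbb{Z}_{d-1}$. Hence the sum determines the product, and its distribution depends on nothing else. By (P2), two instances require total dimension $(p(d-1))^K$.

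\subsubsection{Converse}
Since the users may be relabeled, it suffices to bound $\delta_2$. Write $A=\Q_2$, and let $B$ comprise all other subsystems.

First, $\tr_2\sigma_f$ does not depend on $f$. By (S), the state $\sigma_f$ is obtained when User $2$ holds $f$ and every other user holds $\one$. Changing $f$ in this input changes only a unitary on $A$, which does not affect $B$.

Now let $W$ be a uniformly random $2$-staircase, independent of $Z$, and let $F=F(W)$. Each pair $(W_1(\ell),W_2(\ell))$ is $(a,1)$ with $a\neq0$, or $(0,a)$ with $a$ arbitrary. Consequently,
\begin{align}
F=W_1,\qquad H(W)=L\log(2d-1).\label{eq:FW}
\end{align}
Consider the classical-quantum state on $WZAB$ after encoding. Since $F$ is a function of $W$, the chain rule and (P3) give
\begin{align}
2\log\delta_2&\geq I(F,Z,W;A\mid B)\notag\\
&=I(F;A\mid B)+I(Z;A\mid B,F)+I(W;A\mid B,F,Z)\notag\\
&\geq I(F;A\mid B)+I(W;A\mid B,F,Z).\label{eq:split}
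\end{align}

Conditioned on $F=f$, the state of $AB$ is $\sigma_f$. These states are orthogonal by (C), and we showed that they have the same marginal on $B$. Therefore
\begin{align}
I(F;A\mid B)=I(F;AB)-I(F;B)=H(F)-0.\label{eq:first}
\end{align}

Given $Z$, the system $AB$ determines $W$ by Lemma \ref{lem:stair}. Given $F$ as well, only User $2$'s data remains random by \eqref{eq:FW}, and it has no effect on $B$. Therefore
\begin{align}
I(W;A\mid B,F,Z)=I(W;AB\mid F,Z)-I(W;B\mid F,Z)=H(W\mid F)-0.\label{eq:second}
\end{align}
Combining \eqref{eq:FW}--\eqref{eq:second} yields $2\log\delta_2\geq L\log(2d-1)$. Summing the corresponding bounds over all users gives $2\log\delta\geq KL\log(2d-1)$, which is the upper bound in \eqref{eq:main}. $\hfill\blacksquare$

\begin{remark}
Classical converses that combine information about the output with information about an input appear in \cite{DPP}; see also \cite{SN}. We claim no novelty for the classical analogue of Theorem \ref{thm:main}. The decomposition \eqref{eq:split} provides such a bound in the presence of arbitrary shared entanglement.
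\end{remark}

\begin{remark}
The converse tolerates small errors. Suppose that $Z$ is finite, that every $w$ is decoded with error probability at most $\epsilon$, and that averaged received states with equal products are within trace distance $\epsilon$.

By Fano's inequality, $I(F;AB)$ in \eqref{eq:first} drops by at most $1+\epsilon L\log d$. The same holds for $I(W;AB\mid F,Z)$ in \eqref{eq:second}: knowing $F=W_1$ and $Z$, one can unitarily reset User $1$'s data to $\one$ and then decode $W_2$. The state of $FB$ is within $\epsilon$ of a product state with the same marginal on $F$. The continuity bound \cite[Lemma 2]{Winter} states that $H(F|B)$ then differs between the two states by at most $2\epsilon\log(d^L)+2$, which bounds $I(F;B)$. Altogether,
\begin{align*}
2\log\delta_k\geq L\log(2d-1)-4\epsilon L\log d-4.
\end{align*}
Thus the upper bound in \eqref{eq:main} persists if $\epsilon\to0$ as $L\to\infty$.
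\end{remark}

\subsection{Masked QSK-Prod}
\begin{theorem}\label{thm:masked}
For $K\geq2$, the capacity of masked schemes satisfies
\begin{align}
\frac{2/K}{\log_d\big(p(d-1)\big)}\leq C_p^{\rm m}\leq\frac{2/K}{\log_d\big(K(d-1)+1\big)}.\label{eq:masked}
\end{align}
If $d=2$ and $K+1$ is prime, then $C_p^{\rm m}=2/(K\log(K+1))$. In general the corresponding costs differ by less than half a qubit per user per instance, and this difference tends to zero as $K\to\infty$, uniformly in $d$.
\end{theorem}
{\it Proof:} The difference in cost is $\frac12\log\frac{p(d-1)}{K(d-1)+1}<\frac12\log\frac pK$. We have $p<2K$ by Bertrand's postulate, and $p/K\to1$ by the prime number theorem. It remains to prove \eqref{eq:masked}.

\subsubsection{Achievability}
We show that every reduction to (P2) is masked. Let $G$ be a finite product of cyclic groups, and let $\Theta$ be finite shared randomness. Suppose that User $k$ computes an arbitrary function $g_k(w_k,\Theta)\in G$ of its whole batch. The users then run (P2) on the components of $G$, with masks $N$ independent of $\Theta$, so that $Z=(\Theta,N)$.

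Up to a phase, $U_k(a,Z)U_k(\one,Z)^\dagger$ is a Pauli operator whose exponents are linear in $g_k(a,\Theta)-g_k(\one,\Theta)$. This gives (M1).

Given $\Theta=\theta$, the averaged received state depends only on $s=\sum_jg_j(w_j,\theta)$. The same state would result if User $k$ supplied $s$ to (P2) and all other users supplied $0$. Tracing out $\Q_k$ therefore removes all dependence on $s$, which gives (M2).

In particular, the scheme based on \eqref{eq:g} is masked.

\subsubsection{Converse}
For each $\theta$, let $\tau_\theta(w)=\mathbb{E}[\rho(w,Z)\mid\Theta=\theta]$. By (M1), this state is obtained from $\tau_\theta(\one,\dots,\one)$ by a product of unitaries, the $k$th of which depends only on $(w_k,\theta)$. By (C), it is supported on $\mathcal{H}_{F(w)}$. Hence Lemma \ref{lem:stair} applies to $\tau_\theta$.

Let $W$ be a uniformly random $K$-staircase, independent of $Z$. Fix $k$, and let $B$ comprise the subsystems other than $\Q_k$. Then
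\begin{align*}
2\log\delta_k\geq I(W;\Q_k\mid B,\Theta)=I(W;\Q\mid\Theta)-I(W;B\mid\Theta)=L\log\big(K(d-1)+1\big).
\end{align*}
The inequality is (P3). In the last step, the first term equals $H(W)$ by Lemma \ref{lem:stair}, and the second vanishes by (M2). Summing over $k$ completes the proof. $\hfill\blacksquare$

\begin{remark}
Embedding nonlinear computations into sums, as in \cite{ZS}, is proposed in \cite{LYJ} as a general approach. For products, Theorem \ref{thm:masked} shows that no embedding into $K$-user sums computed by (P2) removes the $\log K$ overhead. This holds even if the embedding mixes all instances nonlinearly.
\end{remark}

\subsection{Single-instance QSK-Prod}
Let $D(K,d)$ be the minimum of $\log\delta$ over all QSK-Prod schemes with $L=1$, masked or not.

\begin{theorem}\label{thm:single}
For $K\geq3$,
\begin{align}
\frac K2\log\frac{K}{\ln K}<D(K,d)\leq\Big\lceil\frac K2\Big\rceil\log\big(p(d-1)\big)+4K.\label{eq:single}
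\end{align}
In particular, $D(K,d)=(\frac12+o(1))K\log K$ for fixed $d$ as $K\to\infty$.
\end{theorem}
{\it Proof:} The asymptotic statement follows from \eqref{eq:single} and $p<2K$.

\subsubsection{Achievability}
Let $N_1,\dots,N_K\in G=\mathbb{Z}_p\times\mathbb{Z}_{d-1}$ be uniform subject to having sum zero, and independent of the randomness in \eqref{eq:g}. User $k$ computes $x_k=g_k(w_k)+N_k$.

Pair up the users. For each component of $G$, of modulus $n$, set $b=\lceil\sqrt n\rceil$. Each user writes that component of $x_k$ as two base-$b$ digits, and each pair applies (P1) to these digits with modulus $2b-1$. A component with $n=1$ is omitted. If $K$ is odd, the unpaired user sends $x_K$ as a basis state.

\noindent{\bf Correctness:} A sum of two digits is at most $2b-2$, so the server recovers it as an integer. It thus learns the sum in $G$ for every pair, and hence $\sum_kx_k=\sum_kg_k(w_k)$.

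\noindent{\bf Security:} The received state is a function of $(x_1,\dots,x_K)$. This tuple is uniform given its sum, so its distribution depends only on $F(w)$.

\noindent{\bf Cost:} Since $2b-1\leq3\sqrt n$, a paired user sends a system of dimension at most $9\sqrt{p(d-1)}$. An unpaired user needs dimension $p(d-1)$. The upper bound follows from $\log9<4$.

\subsubsection{Converse}
Following \cite{BCPP}, we compare the supports for the two outputs in two ways. The classical argument deletes one symbol from each message alphabet. For entangled states, we instead adjoin the dual of each message space and pass to the kernel of a contraction.

Restrict each user's data to $\{0,1\}$. Let $\mathcal{A}$ and $\mathcal{B}$ be the supports of $\sigma_1$ and $\sigma_0$, which are orthogonal, and put $\mathcal{N}_0=\mathcal{A}\oplus\mathcal{B}$. For each $z$ of positive probability, let $\mathcal{A}_z$ be the support of $\rho((1,\dots,1),z)$. Put $V_{k,z}=U_k(0,z)U_k(1,z)^\dagger$, and let $V_{S,z}$ apply $V_{k,z}$ to $\Q_k$ for every $k\in S$. By (S),
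\begin{align}
\mathcal{A}=\sum_z\mathcal{A}_z,\qquad\mathcal{B}=\sum_zV_{S,z}\mathcal{A}_z\quad\text{for every nonempty }S\subseteq[K].\label{eq:supports}
\end{align}

\noindent{\bf Step 1.} Take $S=\{j\}$ in \eqref{eq:supports}. Then $\mathcal{N}_0$ lies in the span of the images of $\mathcal{A}$ under operators on $\Q_j$. These operators form a space of dimension $\delta_j^2$, so
\begin{align}
\dim\mathcal{N}_0\leq\delta_j^2\dim\mathcal{A}\qquad\text{for every }j.\label{eq:one}
\end{align}

\noindent{\bf Step 2.} Let $\Q_k^*$ be the dual space of $\Q_k$, and let $\Q^*=\bigotimes_k\Q_k^*$. Define $c_k:\Q_k\otimes\Q_k^*\to\mathbb{C}$ by $c_k(v\otimes\alpha)=\alpha(v)$, extended by the identity on any other tensor factors. Recursively set
\begin{align*}
\mathcal{N}_k=(\mathcal{N}_{k-1}\otimes\Q_k^*)\cap\ker c_k,\qquad\text{so that}\qquad\mathcal{N}_K=(\mathcal{N}_0\otimes\Q^*)\cap\bigcap_k\ker c_k.
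\end{align*}
Let $\mathcal{I}_k=c_k(\mathcal{N}_{k-1}\otimes\Q_k^*)$. In dual bases $(e_i)$ and $(e_i^*)$ of $\Q_k$ and $\Q_k^*$, every $u\in\mathcal{N}_{k-1}$ equals $\sum_ie_i\otimes c_k(u\otimes e_i^*)$. Thus $\mathcal{N}_{k-1}\subseteq\Q_k\otimes\mathcal{I}_k$, and $\dim\mathcal{I}_k\geq\dim\mathcal{N}_{k-1}/\delta_k$. Rank-nullity now gives $\dim\mathcal{N}_k\leq(\delta_k-\delta_k^{-1})\dim\mathcal{N}_{k-1}$. Therefore
\begin{align}
\dim\mathcal{N}_K\leq\delta\,\dim\mathcal{N}_0\prod_k(1-\delta_k^{-2}).\label{eq:two}
\end{align}

\noindent{\bf Step 3.} Fix $z$, a vector $\psi\in\mathcal{A}_z$, and functionals $\alpha_k\in\Q_k^*$. Define $T_k:\Q_k\to\Q_k\otimes\Q_k^*$ by
\begin{align*}
T_kv=v\otimes\alpha_k-V_{k,z}v\otimes(\alpha_k\circ V_{k,z}^{-1}).
\end{align*}
Since $c_kT_k=0$, the vector $\xi=(T_1\otimes\cdots\otimes T_K)\psi$ lies in every $\ker c_k$. Expanding the product gives
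\begin{align*}
\xi=\psi\otimes\alpha_1\otimes\cdots\otimes\alpha_K+\sum_{S\neq\emptyset}V_{S,z}\psi\otimes\beta_S
\end{align*}
for some $\beta_S\in\Q^*$. By \eqref{eq:supports}, the first term is in $\mathcal{A}\otimes\Q^*$ and the others are in $\mathcal{B}\otimes\Q^*$. Hence $\xi\in\mathcal{N}_K$, and its projection onto $\mathcal{A}\otimes\Q^*$ is the first term. These projections span $\mathcal{A}\otimes\Q^*$ as $z,\psi,\alpha_1,\dots,\alpha_K$ vary. So
\begin{align}
\dim\mathcal{N}_K\geq\delta\,\dim\mathcal{A}.\label{eq:three}
\end{align}

Combining \eqref{eq:one}--\eqref{eq:three} gives $\prod_k(1-\delta_k^{-2})\geq\delta_j^{-2}$ for every $j$. We finish as in \cite{BCPP}. Let $\gamma=\delta^{2/K}$ be the geometric mean of the $\delta_k^2$. Some $j$ has $\delta_j^2\leq\gamma$, and $\sum_k\delta_k^{-2}\geq K/\gamma$ by the AM--GM inequality. Thus $e^{-K/\gamma}\geq1/\gamma$, that is, $\gamma\ln\gamma\geq K$. If $\gamma\leq K/\ln K$, then $\gamma<K$ because $K\geq3$, and so $\gamma\ln\gamma<K$. Therefore $\gamma>K/\ln K$, which is the lower bound in \eqref{eq:single}. $\hfill\blacksquare$

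\begin{remark}
Restricting the data to $\{\zero,\one\}$ proves the same lower bound on $\log\delta$ for every $L$. A scheme that uses at most $c$ qubits per user per instance must therefore have $L>\frac1{2c}\log(K/\ln K)$. This bound on $\log\delta$ does not grow with $L$, so it does not further constrain $C_p$.
\end{remark}

\section{Conclusion}
In the model of \cite{LYJ}, secure products have strictly smaller capacity than secure sums over every finite field, and the known $2$-user AND scheme is optimal. We have not determined $C_p$ for $(K,d)\neq(2,2)$. For fixed $d$, any family of schemes with bounded cost per user per instance must (i) fail to be masked for large $K$, and (ii) use batch size $\Omega(\log K)$. Whether such a family exists is open. Our converses rely on unitary encoding, and their extension to users who may discard part of their entanglement \cite{KN} is also open.

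\end{document}
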